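# Finding Budget Imbalance in Auctions: A PPAD-Completeness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of finding bids on which an efficient, strategy-proof auction of one good fails to balance its budget. Such bids always exist, and they can be listed explicitly when payments are symmetric. For general integer payments given by circuits, finding them is PPAD-complete. Hardness persists for *feasible* auctions, those that are individually rational and never run a deficit. Consequently, one can generate auctions with integer payments whose imbalance no polynomial-time algorithm can find if and only if PPAD is hard on average. Hardness survives invariance under a 3-transitive group of bidders, whereas 4-transitivity makes the problem easy. For feasible auctions of $m$ identical goods to $N$ unit-demand bidders, the problem is PPAD-hard when $m\le N/2-N^{1/2+\varepsilon}$, and random sampling solves it when $m\ge N/2-O(\sqrt{N\log N})$. Without the feasibility requirement, hardness extends to combinatorial auctions with any fixed number of goods.

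## 1 Introduction

No auction of a single good is efficient, strategy-proof and budget balanced on all bids [10]. Caminati, Kerber and Rowat [7] made this impossibility constructive. Assuming that payments do not depend on the names of the bidders, they exhibit a finite set of bid vectors on which the total payment is not constant. They propose this set as a computational test for implemented auctions.

We ask how far such a test can be pushed when the symmetry assumption is weakened. We allow the test to read the program computing the payments and to choose its bid vectors accordingly. Even so, a polynomial-time test for auctions with integer payments exists only if all of PPAD, including the computation of Nash equilibria, is solvable in polynomial time. The converse holds as well.

The lower bound also has a positive reading. Under standard cryptographic assumptions, one can publish a deterministic auction that is efficient, strategy-proof, individually rational and free of deficits on *all* bids, and for which no polynomial-time algorithm can find bids that leave any money over. As far as we know, neither the search problem nor this consequence has been studied before.

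### 1.1 Structure of the paper

Section 2 gives the definitions, the main theorem and its context. Section 3 explains the idea of the proof, and Section 4 turns it into three lemmas.

Section 5 applies the lemmas to the Vickrey auction and determines how much transitivity a fast test needs. Section 6 treats auctions of several goods.

### 1.2 Notations

- The bidders form the set $[N]=\{1,\dots,N\}$, with $N\ge2$. As in [7], $\vec b-i$ is the bid vector $\vec b$ with the bid of $i$ removed. The $k$-th highest bid is $b_{(k)}$.
- For a statement $A$, the number $[A]$ is $1$ if $A$ holds and $0$ otherwise.
- The *cube* $Q(D)$ is the graph on the subsets of $D$ in which two sets are adjacent if they differ in one element. That element is the *direction* of the edge. The sets of size $k$ form *level* $k$.
- A set $x\subseteq[N]$ also denotes the *binary* bid vector in which the members of $x$ bid $1$ and the others bid $0$.
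- Given weights $\rho$ on the edges of a cube, $\deg_\rho(x)$ is the total weight of the edges at $x$.
- A *line system* is a loopless digraph with all in-degrees and out-degrees at most one. A *source* has an outgoing arc and no incoming arc, and a *sink* has the opposite. Both are called *endpoints*.

## 2 Statement of the main result

Suppose that $m$ identical goods are sold, where $1\le m<N$, and that each bidder wants one good and submits a nonnegative bid. In the Vickrey auction the $m$ highest bidders win, and each pays $b_{(m+1)}$.

A *rule* additionally returns to each bidder $i$ a rebate $r_i(\vec b-i)$. Every rule gives an efficient, strategy-proof auction, and all such auctions arise in this way [15]. The *surplus* is

$$e(\vec b)=m\,b_{(m+1)}-\sum_i r_i(\vec b-i),$$

and $\vec b$ is *imbalanced* if $e(\vec b)\ne0$. A rule is *feasible* if all rebates and the surplus are always nonnegative. This is equivalent to individual rationality together with the absence of deficits.

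**Definition 1.** The search problem Imbalance concerns $m=1$. Its input consists of positive integers $N,\ell,q$ in unary and Boolean circuits $C_1,\dots,C_N$. Each circuit maps $N-1$ bids from $\{0,\dots,2^\ell-1\}$ to an integer written in binary. The task is to find an imbalanced vector of such bids for the rule $r_i=C_i/q$.

An instance of End-of-Line consists of successor and predecessor circuits describing a line system on $\{0,1\}^n$ in which $0^n$ is a source. A *solution* is any other endpoint. PPAD is the class of total search problems reducible to End-of-Line [20]. If only sinks count as solutions, one obtains the class PPADS, which contains PPAD [4].

**Definition 2.** A rule *encodes* an End-of-Line instance $\mathcal L$ if

- its rebates on rational bids can be computed in polynomial time, and
- a solution of $\mathcal L$ can be computed in polynomial time from any rational imbalanced vector.

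Both algorithms receive $\mathcal L$ and the parameters of the auction as part of their input.

**Theorem 1.**

1. *For every End-of-Line instance on $n$ bits and every $N\ge4n+4$, the single-good Vickrey auction has a feasible rule that encodes the instance. The rule is defined on all nonnegative real bids and pays integer rebates on integer bids.*
2. *Imbalance is PPAD-complete. It is hard already for feasible rules with $q=1$.*
3. *If the circuits may output arbitrary fractions, the problem is PPAD-hard and belongs to PPADS.*

A feasible rule has $e(\vec 0)=0$. The lower bound therefore also applies to finding two vectors with different surpluses, which is the form of imbalance certified in [7].

Consider a randomized polynomial-time algorithm that, given $1^\lambda$, outputs the circuits of a rule. Call it a *computationally balanced family* if every randomized polynomial-time algorithm, given $1^\lambda$ and these circuits, finds an imbalanced vector with probability $\lambda^{-\omega(1)}$. PPAD is *hard on average* if there is a sampler of End-of-Line instances with the analogous property. This follows, for example, from the subexponential hardness of Learning with Errors [16], or from its polynomial hardness together with that of iterated squaring [5].

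**Corollary 1.** *A computationally balanced family of single-good rules with integer rebates exists if and only if PPAD is hard on average. In that case the rules can be chosen feasible.*

Earlier responses to the impossibility give up something else. Redistribution mechanisms [8, 11, 17] make the surplus small, but they are symmetric, so imbalanced bids are easy to find. Exact balance has been obtained by giving up efficiency [10, 18] or dominant strategies [1], and recently by assuming ambiguity-averse bidders [19].

The use of complexity against an impossibility theorem goes back to Bartholdi, Tovey and Trick [3] in voting. Babaioff, Dobzinski and Ron [2] use hard total search problems in mechanism design, to separate algorithms from truthful mechanisms.

Technically, the closest work is that of Goldberg and Hollender on lines with several sources [9] and on succinct domino tilings of a mutilated chessboard [14]. We follow [9] in using one copy of a hard instance for each source. We also use the following result.

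**Fact 1** ([9, Section 8]). *The following problem is in PPAD: given a line system described by circuits and a nonempty explicit list of some of its sources, find an endpoint that is not on the list.*

## 3 Proof idea

On binary bids, the rebate of bidder $i$ is the same at the two ends of each edge in direction $i$. A rule for binary bids is thus a weighting $\rho$ of the edges of $Q([N])$, and

$$e(x)=m\,[\,|x|>m\,]-\deg_\rho(x). \tag{1}$$

Every edge has one end of even size and one of odd size. The weights therefore cancel in the alternating sum:

$$\sum_{x\subseteq[N]}(-1)^{|x|}e(x)=(-1)^{m+1}\,m\binom{N-1}{m}\ne0. \tag{2}$$

This is the classical cubical argument for imbalance [22]. It does not indicate which term is nonzero.

Now let $m=1$. Take a matching of the cube that avoids levels $0$ and $1$, and give its edges weight $1$. The resulting rule is feasible, and its imbalanced vectors are the unmatched sets of size at least two. For example, suppose one bidder $*$ receives the second-highest bid of the others. Then the unmatched sets of size at least two are the $N-1$ pairs $\{*,j\}$.

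Switching a matching along an alternating path moves an unmatched vertex to the other end of the path. We move all $N-1$ of them along disjoint paths, which may be exponentially long and are copied from an End-of-Line instance. Computing a rebate requires only a local look at these paths. Finding an imbalanced vector requires finding where one of them ends.

## 4 From the idea to the formal statement

The first lemma extends a rule from binary to real bids without creating imbalanced vectors that are easier to find. Put $x_t(\vec b)=\{j:b_j>t\}$.

**Lemma 1.** *Let $\rho$ be a weighting of $Q([N])$ that vanishes on the edges at $\emptyset$. Then*

$$r_i(\vec b-i)=\int_0^\infty\rho\big(\{x_t(\vec b)\setminus\{i\},\ x_t(\vec b)\cup\{i\}\}\big)\,dt \tag{3}$$

*defines a rule that agrees with $\rho$ on binary bids and satisfies*

$$e(\vec b)=\int_0^\infty e(x_t(\vec b))\,dt. \tag{4}$$

*In particular:*

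- *If the rule is feasible on binary bids, it is feasible on all bids.*
- *If $\vec b$ is imbalanced, so is one of the at most $N$ nonempty sets $x_t(\vec b)$.*
- *A rebate is computable from at most $N$ values of $\rho$. It is an integer if $\rho$ and the bids are integral.*

*Proof.* The integrand in (3) does not depend on $b_i$. It is a step function that changes only at the other bids and vanishes beyond the largest of them. Sum (3) over $i$, and use (1) together with
$$b_{(m+1)}=\int_0^\infty[\,|x_t(\vec b)|>m\,]\,dt.$$
This gives (4). The remaining assertions follow from (3) and (4). ∎

A line system is *in* $Q(D)$ if its vertices are the subsets of $D$ and its arcs are oriented edges of the cube. The next embedding is taken from Rubinstein [21, Section 4.1]. We recall its proof.

**Lemma 2.** *For every End-of-Line instance $\mathcal L$ on $n$ bits there is a line system $H$ in $Q(\{1,\dots,2n+1\})$ in which $\emptyset$ is a source. Neighbours in $H$ are computable in polynomial time, and every other endpoint of $H$ yields a solution of $\mathcal L$ in polynomial time.*

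*Proof.* Write the vertices as triples $(u,v,c)$ with $u,v\in\{0,1\}^n$ and $c\in\{0,1\}$. Replace each arc $u\to v$ of $\mathcal L$ by the path

$$(u,u,0)\to\dots\to(u,v,0)\to(u,v,1)\to\dots\to(v,v,1)\to(v,v,0),$$

where each dotted part flips the differing bits from left to right.

An interior vertex with $c=0$ determines $u$ by its first component. One with $c=1$ determines $v$ by its second component. In either case it determines the arc, so the paths have disjoint interiors. No interior vertex has the form $(z,z,0)$.

Thus the paths form a line system whose endpoints are the triples $(z,z,0)$ with $z$ an endpoint of $\mathcal L$. To find the neighbours of a vertex, list the at most two paths on which it could lie. ∎

The last lemma converts lines into alternating paths. Fix $*\notin D$. For $y\subseteq D$, let $y^{\rm ev}$ and $y^{\rm odd}$ be the members of $\{y,\,y\cup\{*\}\}$ of even and odd size.

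**Lemma 3.** *Let $H$ be a line system in $Q(D)$. Then*

$$M(H)=\big\{\{y^{\rm ev},z^{\rm odd}\}:y\to z\text{ in }H\big\}\ \cup\ \big\{\{y^{\rm ev},y^{\rm odd}\}:y\text{ is isolated in }H\big\}$$

*is a matching of $Q(D\cup\{*\})$. Its unmatched vertices are exactly the sets $y^{\rm odd}$ with $y$ a source and the sets $y^{\rm ev}$ with $y$ a sink.*

*Proof.* If $y\to z$, then $|y|$ and $|z|$ have opposite parities. So $y^{\rm ev}$ contains $*$ exactly when $z^{\rm odd}$ does, and these two sets are adjacent.

The vertex $y^{\rm ev}$ is covered once if $y$ has an outgoing arc or is isolated, and is uncovered otherwise. The same holds for $y^{\rm odd}$ with incoming arcs. ∎

## 5 Application to the Vickrey auction

In this section $m=1$. We need $N-1$ disjoint copies of the line system, one starting at each singleton other than $\{*\}$. Arranging the bidders on a circle provides them.

**Lemma 4.** *Let $\mathcal L$ be an End-of-Line instance on $n$ bits and let $N\ge4n+4$. There is a matching $M$ of $Q([N])$ such that*

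- *membership in $M$ is decidable in polynomial time,*
- *$M$ covers no set of size at most one, and*
- *every unmatched set of size at least two yields a solution of $\mathcal L$ in polynomial time.*

*Proof.* Let $w=2n+1$ and take $H$ from Lemma 2. Call one bidder $*$ and identify the others with $D=\mathbb Z/(N-1)\mathbb Z$. For $j\in D$ and $y\subseteq\{1,\dots,w\}$, put

$$\phi_j(y)=\{j\}\cup\{j+a:a\in y\}.$$

Each $\phi_j$ embeds $Q(\{1,\dots,w\})$ in $Q(D)$.

The images are pairwise disjoint. Indeed, suppose that $\phi_j(y)=\phi_k(y')$ with $j\ne k$. Then both $k-j$ and $j-k$ are congruent to members of $\{1,\dots,w\}$. Hence $N-1$ divides a number between $2$ and $2w$, contrary to $N-1\ge2w+1$. By trying every $j$, one can decide whether a set lies in an image and recover $(j,y)$.

Let $H'$ be the union of the systems $\phi_j(H)$, with all other vertices of $Q(D)$ isolated. The empty set is isolated in $H'$, so $M(H')$ contains the edge $\{\emptyset,\{*\}\}$. Delete this edge to obtain $M$. Every singleton $\{j\}=\phi_j(\emptyset)$ is a source of $H'$ and has odd size, so it is unmatched by Lemma 3. Thus $M$ avoids levels $0$ and $1$.

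By the same lemma, any other unmatched set $x$ satisfies $x\setminus\{*\}=\phi_j(y)$ for an endpoint $y\ne\emptyset$ of $H$. This endpoint yields a solution. Membership in $M$ is decided by computing neighbours in $H$. ∎

*Proof of Theorem 1.*

**Hardness.** Give weight $1$ to the edges of $M$ and weight $0$ to all others. By (1), $e(x)=1$ on the unmatched sets of size at least two, and $e(x)=0$ elsewhere. Lemmas 1 and 4 now give part 1. Compiling the rebate algorithm into circuits, for any polynomially bounded $\ell$, proves the hardness assertions of parts 2 and 3.

**A flow.** For membership, restrict the given rule to binary bids and call the resulting weighting $\rho$. Let $q$ be a positive integer. Let $P'$ consist of all edges in direction $1$ except $\{\emptyset,\{1\}\}$. For each edge $E$ put

$$c(E)=\lfloor q\rho(E)\rfloor-q\,[E\in P'].$$

Replace $E$ by $|c(E)|$ parallel arcs, directed from its even end to its odd end if $c(E)>0$, and in reverse otherwise. Write $\operatorname{div}(x)=\operatorname{out}(x)-\operatorname{in}(x)$.

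The matching $P'$ covers all sets except $\emptyset$ and $\{1\}$. With $J=\{\{2\},\dots,\{N\}\}$, equation (1) therefore gives

$$\operatorname{div}(x)=q\,[x\in J]-(-1)^{|x|}q\,e(x)+\eta(x),\qquad|\eta(x)|\le N. \tag{5}$$

Here $\eta$ is the rounding error. It vanishes if $q\rho$ is integral.

**Splitting the flow into lines.** At each vertex, number the incoming arcs from $1$, first by direction and then by copy. Number the outgoing arcs in the same way. If an arc is the $k$-th to leave $x$ and the $k'$-th to enter $x'$, replace it by an arc $(x,k)\to(x',k')$.

The result is a line system. Its vertex names have polynomial length, and its neighbours are computable by adding binary multiplicities. Unused names are isolated vertices. Over $x$ there lie exactly $\max(\operatorname{div}(x),0)$ sources and $\max(-\operatorname{div}(x),0)$ sinks.

**Membership in PPAD.** Take $q$ from the input of Imbalance, so that $\eta=0$. If some member of $J$ is imbalanced, we are done. Otherwise (5) gives exactly $q(N-1)$ sources over $J$. They can be listed in polynomial time because $q$ is given in unary. By (5), every other endpoint lies over an imbalanced set. Fact 1 completes part 2.

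**Membership in PPADS.** For arbitrary fractions, take $q=N2^N+1$. Before splitting the flow, add a new vertex $o$, together with $N$ arcs from every set $x$ to $o$ and $q$ arcs from $o$ to $\{2\}$. Number the new arcs after the old ones, in lexicographic order, so that the numbering remains computable in polynomial time.

Now $\operatorname{div}(o)=1$, which provides a known source. By (5), every set with $e(x)=0$ has nonnegative divergence. Hence every sink lies over an imbalanced set. ∎

*Proof of Corollary 1.* Given a hard sampler of End-of-Line instances, output circuits for the rules of Theorem 1(1). An algorithm that finds imbalanced vectors solves the sampled instances with at least the same probability.

Conversely, given a computationally balanced family, apply the reduction to End-of-Line from Theorem 1(2) to each sampled rule. Any solution of the resulting instance yields an imbalanced vector. So these instances are hard on average. ∎

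We can now say how far the symmetry assumption of [7] may be relaxed. A permutation $\pi$ of the bidders acts by $(\pi\vec b)_{\pi(j)}=b_j$. A rule is *invariant* under a group $G$ if $r_{\pi(i)}(\pi\vec b-\pi(i))=r_i(\vec b-i)$ for all $\pi\in G$. The assumption of [7] is invariance under all permutations, and we call such rules *symmetric*. Recall that $G$ is *$k$-transitive* if it can send any ordered $k$-tuple of distinct bidders to any other.

**Theorem 2.**

1. *Imbalance remains PPAD-hard for feasible rules invariant under a 3-transitive group.*
2. *If $N\ge25$ and a rule is invariant under a 4-transitive group, then one of the $N+1$ binary vectors $\emptyset,\{1\},\{1,2\},\dots,[N]$ is imbalanced.*

*Proof.* For part 1, choose a prime $p$ with $4n+3\le p\le8n+6$, and let $N=p+1$. The group $G=\mathrm{PGL}(2,p)$ acts 3-transitively on $N$ points and has order $p^3-p$. Average the rule of Theorem 1(1):

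$$\bar r_i(\vec b-i)=\frac1{|G|}\sum_{\pi\in G}r_{\pi(i)}(\pi\vec b-\pi(i)).$$

The new rule is feasible, invariant and computable in polynomial time. Its denominator $q=|G|$ is polynomially bounded. Its surplus at $\vec b$ is the average of the numbers $e(\pi\vec b)$. If this average is nonzero, trying all $\pi\in G$ gives an imbalanced vector of the original rule.

For part 2, we use a consequence of the classification of finite simple groups: every 4-transitive group of degree at least $25$ contains the alternating group [6]. Such a group is transitive on each level of the cube, so $e(x)$ depends only on $|x|$. By (2), the surplus is nonzero on some level. ∎

## 6 Application to the general case

### 6.1 Identical goods

With $m$ goods, the sum (2) can be exponentially large, while feasibility allows a surplus of at most $m$ at each binary vector. Whether the imbalance can be hidden then depends on

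$$\Delta=N/2-m.$$

We start from a symmetric rule that leaves a very small error on the middle level. We then move this error along lines, using corrections too small to make any rebate negative.

**Theorem 3.** *Consider $m$ identical goods and $N>m$ unit-demand bidders.*

1. *Fix $0<\varepsilon<1/2$. Let $N$ be sufficiently large in terms of $\varepsilon$, and suppose that $\Delta\ge N^{1/2+\varepsilon}$. Then every End-of-Line instance on $n\le N^\varepsilon$ bits is encoded by a feasible rule, with rational rebates on rational bids. Its rebates differ from those of a symmetric rule by at most $\exp(-\Delta^2/(8N))\cdot b_{(1)}$.*
2. *Fix $C>0$ and suppose that $\Delta\le C\sqrt{N\ln N}$. There is an efficiently samplable distribution on binary vectors, depending only on $N$ and $m$, under which every feasible rule is imbalanced with probability at least $N^{-O_C(1)}$.*

*Proof of part 1.* For a weighting $\rho$, call $[\,|x|>m\,]-\deg_\rho(x)$ the *residual* at $x$. We construct a nonnegative weighting whose residual is nonnegative everywhere and positive only at sets that yield solutions. Then we multiply it by $m$ and apply Lemma 1.

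**A symmetric weighting.** Put $K=\lfloor N/2\rfloor$ and $\beta_k=\binom{N-1}{m}\big/\binom{N-1}{k}$. Give each edge between levels $k$ and $k+1$ the weight

$$a_k=\begin{cases}0,&k<m,\\[2pt] \big(1-(-1)^{k-m}\beta_k\big)/N,&m\le k<K,\\[2pt] 1/N,&k\ge K.\end{cases}$$

Weights of this form underlie the linear rules of Guo and Conitzer [12]. The numbers $\beta_k$ decrease from $\beta_m=1$ on the range $m\le k<K$. Hence $a_m=0$ and all the weights are nonnegative.

The degree on level $k$ is $ka_{k-1}+(N-k)a_k$, and $k\beta_{k-1}=(N-k)\beta_k$. So the residual vanishes on every level except $K$, where it equals

$$\delta=(-1)^{K-1-m}\,\frac KN\,\beta_{K-1}.$$

**Collecting the residual.** Let $s=2n+2$. Choose a set $I$ of $s$ bidders and identify it with $\{1,\dots,2n+1\}\cup\{*\}$. For each $z\subseteq[N]\setminus I$, the sets $y\cup z$ with $y\subseteq I$ form a copy of $Q(I)$. These copies partition the vertices. We treat them separately and name their vertices by $y$.

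In the copy belonging to $z$, the residual is $\delta\,[\,|y|=h\,]$, where $h=K-|z|$. We change nothing unless $0\le h\le s$. In that case, for $0\le k<h$, add

$$u_k=(-1)^{h-1-k}\,\frac{\delta\binom sh}{s\binom{s-1}{k}}$$

to each edge between levels $k$ and $k+1$ of the copy. For $h\ge1$ we have $hu_{h-1}=\delta$, and $ku_{k-1}+(s-k)u_k=0$ for $0<k<h$. The only remaining residual in the copy is therefore at $y=\emptyset$, and it equals

$$\alpha=(-1)^h\,\delta\binom sh.$$

This is also correct for $h=0$. Note that $|u_k|\le|\alpha|\le2^s|\delta|$.

**Moving the residual.** Let $M_0=M(H)$ be the matching of $Q(I)$ given by Lemmas 2 and 3. It misses $\{*\}$, and every other vertex it misses yields a solution. Let $M_1$ be its image under flipping the coordinate $*$. It misses $\emptyset$, and again every other missed vertex yields a solution. Let $P$ be the perfect matching of $Q(I)$ in direction $*$.

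Adding $\gamma$ on the edges of $M_j$ and subtracting $\gamma$ on those of $P$ raises the residual by $\gamma$ at the vertices missed by $M_j$. It changes the residual nowhere else.

- If $\alpha<0$, do this with $M_1$ and $\gamma=|\alpha|$.
- If $\alpha>0$, first add $\alpha$ to the edge $\{\emptyset,\{*\}\}$. This leaves only the residual $-\alpha$ at $\{*\}$. Then use $M_0$ and $\gamma=\alpha$.

In both cases the final residual is $|\alpha|$ at certain vertices that yield solutions, and zero at all others. The weight of any edge is computable in polynomial time.

**The weights stay nonnegative.** Put $T=K-s-m$. Since $s\le2N^\varepsilon+2$, we have $T\ge\Delta/2$ for large $N$. For $k\le N/2$,

$$\frac{\beta_k}{\beta_{k-1}}=\frac k{N-k}\le\frac{2k}N\le\exp\Big(-\frac{2(N/2-k)}N\Big).$$

Multiplying over $m<k\le K-s$ gives

$$\beta:=\beta_{K-s}\le\exp(-T^2/N)\le\exp(-\Delta^2/(4N)).$$

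Moreover $\ln(4N2^s)=O(N^\varepsilon)$, whereas $\Delta^2/N\ge N^{2\varepsilon}$. For large $N$, therefore,

$$4N2^s\beta\le\exp(-\Delta^2/(8N))\le1. \tag{6}$$

A modified edge joins levels $k$ and $k+1$ of $Q([N])$ for some $k\ge K-s>m$. Its original weight is thus at least $(1-\beta)/N\ge3/(4N)$. Since $|\delta|\le\beta$, its weight has changed by at most $3|\alpha|\le3\cdot2^s\beta\le3/(4N)$. So it remains nonnegative. The edges at $\emptyset$ still have weight zero, and Lemma 1 applies.

Finally, after multiplication by $m$, each weight differs from $ma_k$ by at most $3m2^s\beta$. Equations (3) and (6) give the stated distance from a symmetric rule. ∎

*Proof of part 2.* A feasible rule has $0\le e(x)\le m$ on binary vectors. By (2), at least $\binom{N-1}{m}$ of them are imbalanced. If $1<\Delta\le C\sqrt{N\ln N}$, Stirling's formula gives $2^{-N}\binom{N-1}{m}\ge N^{-O_C(1)}$. The uniform distribution then suffices.

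If $\Delta\le1$, sample uniformly from level $m+1$. Feasibility forces every edge that meets level $m$ to have weight zero. Hence

$$\sum_{|x|=m+1}\deg_\rho(x)\le\sum_{|x|=m+2}\deg_\rho(x)\le m\binom N{m+2}.$$

Each balanced set on level $m+1$ contributes $m$ to the left side. The balanced fraction of that level is therefore at most

$$\binom N{m+2}\Big/\binom N{m+1}=\frac{N-m-1}{m+2}\le1-\frac1{N+1}.\qquad∎$$

For $m=1$, part 1 shows that approximate symmetry cannot replace the exact symmetry assumed in [7]. The search is PPAD-hard for feasible rules whose rebates are within $\exp(-(N-4)/32)\cdot b_{(1)}$ of symmetric ones.

### 6.2 Distinct goods

Now let there be $m$ distinct goods. A bid $b_i$ is a table assigning a nonnegative value to each bundle, with $b_i(\emptyset)=0$. Let $W(A)$ be the largest total value obtainable by giving disjoint bundles to the bidders in $A$.

The Vickrey–Clarke–Groves auction collects

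$$R(\vec b)=W([N])-\sum_i\big(W([N])-W([N]\setminus\{i\})\big).$$

The surplus of a rule is now $e(\vec b)=R(\vec b)-\sum_ir_i(\vec b-i)$. As before, every rule preserves efficiency and strategy-proofness.

These bids have no threshold sets, so Lemma 1 is unavailable. In its place we use the unique numbers $d_x(\vec b)$ satisfying

$$W([N])-W([N]\setminus y)=\sum_{x\subseteq y}d_x(\vec b)\qquad\text{for all }y\subseteq[N]. \tag{7}$$

They are the Harsanyi dividends [13] of the set function on the left. We define $d_x(\vec b-i)$ in the same way for the auction without bidder $i$.

**Lemma 5.**

1. *$R(\vec b)=\sum_{|x|\ge2}d_x(\vec b)$.*
2. *If $x\ne\emptyset$ and $i\notin x$, then $d_x(\vec b)+d_{x\cup\{i\}}(\vec b)=d_x(\vec b-i)$.*
3. *For fixed $m$ and rational bids, all nonzero dividends can be listed in polynomial time.*

*Proof.* By (7), $d_\emptyset=0$ and $d_{\{i\}}=W([N])-W([N]\setminus\{i\})$, and all the dividends sum to $W([N])$. This proves part 1.

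For $i\notin y$, subtract (7) for $\{i\}$ from (7) for $y\cup\{i\}$:

$$W([N]\setminus\{i\})-W([N]\setminus(y\cup\{i\}))=\sum_{\emptyset\ne x\subseteq y}\big(d_x(\vec b)+d_{x\cup\{i\}}(\vec b)\big).$$

Uniqueness of the dividends gives part 2.

For part 3, sort the bidders by decreasing value for each nonempty bundle $B$, breaking ties by index. Let $T_B(A)$ consist of the first $m$ members of $A$ in this list, or all of $A$ if it has fewer. Put $T(A)=\bigcup_BT_B(A)$.

We claim that $W(A)=W(T(A))$. An optimal allocation to $A$ has at most $m$ winners. Suppose a winner receives $B$ but is not in $T_B(A)$. Then $T_B(A)$ has $m$ members, and at least one of them receives nothing. Giving $B$ to that member instead does not lower the welfare. Repeating this at most $m$ times proves the claim.

The set $T(A)$ is found by a decision tree. It scans each list and asks which bidders belong to $A$, never repeating a question, until $m$ members are found or the list ends. Every branch has at most $N$ questions and at most $c=m2^m$ positive answers. The tree therefore has at most $(N+1)^c$ leaves.

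For a leaf, let $T$ and $F$ be the sets of bidders with positive and negative answers. Writing $\xi_j=[j\notin A]$, we obtain

$$W(A)=\sum_{\text{leaves}}W(T)\prod_{j\in F}\xi_j\prod_{j\in T}(1-\xi_j).$$

Each $W(T)$ involves at most $c$ bidders and is computed by exhaustive search. The sum expands into at most $2^c(N+1)^c$ multilinear monomials. By (7), the coefficient of $\prod_{j\in x}\xi_j$ is $-d_x(\vec b)$ for every $x\ne\emptyset$. ∎

Combining this lemma with the matching of Section 5 gives our last result.

**Theorem 4.** *Fix $m\ge1$. For every End-of-Line instance on $n$ bits and every $N\ge4n+4$, the combinatorial auction of $m$ goods has a rule that encodes the instance and pays integer rebates on integer bids. The rule is not asserted to be feasible.*

*Proof.* Take $M$ from Lemma 4 and put

$$r_i(\vec b-i)=\sum_{\substack{x\not\ni i\\ \{x,\,x\cup\{i\}\}\in M}}d_x(\vec b-i).$$

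To compute this rebate, list the nonzero dividends of $\vec b-i$ by Lemma 5(3) and test the corresponding edges for membership in $M$. Integer bids have integer dividends, by (7).

No edge of $M$ meets $\emptyset$. By Lemma 5(2), the total rebate is therefore the sum of $d_x(\vec b)$ over all sets covered by $M$. These sets have size at least two, so Lemma 5(1) gives

$$e(\vec b)=\sum_{\substack{|x|\ge2\\ x\text{ unmatched}}}d_x(\vec b).$$

If $\vec b$ is imbalanced, the list of its nonzero dividends thus contains an unmatched set of size at least two. We can find that set in polynomial time, and it yields a solution. ∎

## 7 Conclusions

The explicit imbalance test of [7] depends on symmetry for a computational reason. Without symmetry, locating an imbalance in a single-good auction with integer payments is PPAD-complete. The problem stays hard under feasibility, under 3-transitive invariance, and, for rational payments, under symmetry up to an exponentially small error. If PPAD is hard on average, the impossibility theorem is compatible with auctions in which no feasible computation ever encounters an unbalanced budget.

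Three questions remain. For arbitrary fractional payments, we have only placed the problem between PPAD and PPADS. For distinct goods, we do not know which classes of valuations allow the rule of Theorem 4 to be replaced by a feasible one. Finally, both the test of [7] and that of Theorem 2 use many tied bids. We do not know whether an imbalanced vector with pairwise distinct bids can be found efficiently for every symmetric rule on a sufficiently large set of bids.
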